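# One Measurement per Neuron Suffices for Over-parameterized Federated Learning over Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) over a multiple access channel (MAC), the server receives the sum of the clients' transmissions. The COFL-MAC scheme trains a ReLU network with $N$ inputs and $M$ hidden neurons in this way, compressing every neuron's update with one fixed Gaussian matrix. Its analysis assumes that lazy updates are sparse and that the server can recover them. We ask how many rows the matrix needs for recovery to be possible. Decoding neuron by neuron needs almost $N$ rows, and decoding from a single round needs $\Omega(N/\log N)$ rows under inverse-polynomial noise. With two rounds, one row suffices. Lazy training makes the *difference* of consecutive received signals sparse, and its spikes locate the data. For any $D$ pairwise non-parallel inputs, at polynomially small step size and polynomial width, our polynomial-time decoder finds every input to within $O((N+\log D)/M)$. The rate $N/M$ is optimal. The decoder then recovers all updates, and training converges at the uncompressed rate. Compression can therefore save a factor of $N$ in bandwidth, but it does not protect the data.

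## 1 Introduction

In FL, clients train a shared model on private data and a server averages their updates (McMahan et al., 2017). A MAC performs this averaging in the air, provided that the clients encode linearly. For wide networks the updates are long, so it is natural to transmit only a few linear measurements of them.

### 1.1 Compressed Over-parameterized FL

The COFL-MAC paper (Anonymous) multiplies the update $\Delta\mathbf u_m\in\mathbb R^N$ of each neuron by a common matrix $\mathbf A\in\mathbb R^{n_r\times N}$. The server then applies sparse signal recovery to each neuron. The convergence analysis rests on two hypotheses (Assumptions 3 and 4 there): the updates are sparse, and they are recovered with relative error $\epsilon<1$. The number of rows $n_r$ does not appear in the theorem.

### 1.2 How Many Rows Are Needed?

Small updates need not be sparse. After a random rotation of the data, the direction of each $\Delta\mathbf u_m$ is uniform on the sphere. This seems to rule out recovery when $n_r\ll N$.

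However, a neuron's measurement changes abruptly only when the neuron crosses a hyperplane $\mathbf x_i^\perp$ orthogonal to a training input. In lazy training, on the order of $\sqrt M$ neurons do so in one round. The size of a jump identifies the input responsible. The neuron's weight vector, which the server knows, supplies a point almost on that input's hyperplane. One scalar thus points to an $N$-dimensional vector that was never transmitted.

### 1.3 Contributions

- We recover all training inputs from two rounds of one noisy measurement per neuron, with error $O((N+\log D)/M)$ (Theorem 1). The numbers of samples, clients and local steps are arbitrary, and $D\gg N$ is allowed. The closest earlier efficient guarantee needs linearly independent inputs and has error $\tilde O(\sqrt{N/M})$ (Wang et al., 2023).
- We construct a linear decoder that recovers every update. This gives exponential convergence with $n_r=1$, without any sparsity or recovery hypothesis (Theorem 2).
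- We prove that joint decoding and the second round are both necessary, and that the rate $N/M$ cannot be improved even with $N/2$ noiseless rows (Propositions 1–3).

Section 2 gives the model and the decoder, and Section 3 analyzes them. Section 4 presents the lower bounds and earlier work. Deferred proofs are in the appendix.

**Notation**: Vector norms are Euclidean unless marked otherwise, and $\phi(z)=\max(z,0)$. We write $j\sim i$ if samples $i$ and $j$ belong to the same client, including $j=i$. With $Q\ge2$ defined below, $X\preccurlyeq Y$ means $X\le Q^{O(1)}Y$ with an absolute exponent. The symbol $O_Q(Y)$ denotes a quantity of norm $\preccurlyeq Y$.

## 2 Decoding One-Row Measurements in an FL-MAC Setup

### 2.1 Training and Channel Model

The network is
$$f(\mathbf U,\mathbf x)=\frac1{\sqrt M}\sum_{m=1}^M b_m\,\phi(\mathbf x^T\mathbf u_m),\qquad \mathbf x\in\mathbb R^N,\ N\ge2 .$$
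The signs $b_m$ are uniform and are not trained. The initial weights are independent $\mathcal N(0,\mathbf I)$ vectors. The $D$ samples are split among $C\le D$ clients.

**Assumption 1.** *We have $\|\mathbf x_i\|=1$, $|y_i|\le1$, and $1-(\mathbf x_i^T\mathbf x_j)^2\ge\theta^2$ for $i\ne j$, where $\theta\in(0,1]$.*

In round $t$, each client starts from $\mathbf U(t)$ and takes $K$ gradient steps of size $\eta$ on half its sum of squared errors. Let $r_i^k(t)$ be the label minus the prediction for sample $i$ before local step $k\in\{0,\dots,K-1\}$. Let $\sigma_{im}^k(t)\in\{0,1\}$ be the activation of neuron $m$ on that sample at that moment. Bars denote averages over $k$, and $\mathbf r(t)=(r_i^0(t))_i$.

Put $\tau=\eta K$ and $h=\tau/\sqrt M$. The averaged update is
$$\Delta\mathbf u_m(t)=\frac{hb_m}{C}\,\mathbf g_m(t),\qquad \mathbf g_m(t)=\frac1K\sum_{k}\sum_{i}r_i^k(t)\,\sigma_{im}^k(t)\,\mathbf x_i. \tag{1}$$
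The sensing matrix is a single row $\mathbf a^T$, where $\mathbf a\sim\mathcal N(0,\mathbf I)$ is drawn once. After removing the known scale, the server receives
$$z_m(t)=\mathbf a^T\mathbf g_m(t)+\xi_m(t),\qquad |\xi_m(t)|\le\nu\|\mathbf r(t)\|. \tag{2}$$
The noise may be adversarial. Its bound scales with the signal, as when transmissions are rescaled to a fixed power (Sery et al., 2021).

The server forms an estimate $\widehat{\mathbf g}_m(t)$ and adds $\Delta\widehat{\mathbf u}_m(t)=hb_m\widehat{\mathbf g}_m(t)/C$ to neuron $m$. In round $0$ it uses the ordinary back-projection
$$\widehat{\mathbf g}_m(0)=z_m(0)\,\mathbf a. \tag{3}$$

Fix a failure probability $\delta\in(0,1)$ and let $Q=2DK/(\theta\delta)$. Let $L=Q^{c_*}$, where $c_*$ is a sufficiently large absolute constant. No exponent hidden in $\preccurlyeq$ depends on $c_*$, so any fixed positive power of $L$ dominates the hidden factors.

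**Assumption 2.** *We have $\tau\le L^{-4}$, $\nu\le\tau/L$ and $\tau\sqrt M\ge L^5N$.*

The permitted step size and noise level do not depend on $N$ or $M$. For example, at $\tau=L^{-4}$ it suffices to know each measurement to $O(\log Q)$ bits.

From now on, $\mathbf u_m$, $r_i$ and $\sigma_{im}$ without a time argument denote initial values. We set $\alpha_i=\mathbf a^T\mathbf x_i$ and $\beta_i=\alpha_ir_i$.

### 2.2 Proposed Decoder

The server knows $\mathbf a$, the initialization, the protocol parameters, $\theta$ and $L$.

**Algorithm 1: Recovering the inputs from rounds 0 and 1.**

1. *Group.* Sort $0$ together with the numbers $d_m=|z_m(1)-z_m(0)|$, and cut at every gap larger than $1/L$. Discard the group containing $0$ and all groups of fewer than $\tau\sqrt M/L$ neurons.

2. *Fit hyperplanes.* For each remaining group $\mathcal G$, find a unit vector minimizing $\sum_{m\in\mathcal G}(\mathbf x^T\mathbf u_m)^2$. Among vectors within $\theta/2$ of each other up to sign, keep one. Call the survivors $\widetilde{\mathbf x}_i$. Neuron $m$ is *clear of* $i$ if $|\widetilde{\mathbf x}_i^T\mathbf u_m|>1/L$.

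3. *Orient.* For $t=0,1$, regress $z_m(t)$ on a constant and the indicators $\mathbf 1[\widetilde{\mathbf x}_i^T\mathbf u_m>0]$, using the neurons clear of every $i$. Let $\widehat\beta_i(t)$ be the coefficient of the $i$-th indicator, and put
$$p_i=\frac{\widehat\beta_i(0)-\widehat\beta_i(1)}{\mathbf a^T\widetilde{\mathbf x}_i},\qquad F(\mathbf x)=\frac{\tau\,\mathbf a^T\mathbf x}{CM}\sum_m z_m(0)\,\mathbf 1[\mathbf x^T\mathbf u_m>0].$$
If $p_i$ is closer to $F(-\widetilde{\mathbf x}_i)$ than to $F(\widetilde{\mathbf x}_i)$, negate $\widetilde{\mathbf x}_i$ and $\widehat\beta_i(0)$.

4. *Refine.* For each $i$ and each neuron $m$ clear of all $j\neq i$, round
$$\Big(z_m(0)-\sum_{j\ne i}\widehat\beta_j(0)\mathbf 1[\widetilde{\mathbf x}_j^T\mathbf u_m>0]\Big)\Big/\widehat\beta_i(0)$$
to the nearest multiple of $1/K$. Impose $\mathbf x^T\mathbf u_m\ge0$ if the result is $1$, and $\mathbf x^T\mathbf u_m\le0$ if it is $0$. Find a solution with $\widetilde{\mathbf x}_i^T\mathbf x=1$, and return $\widehat{\mathbf x}_i=\mathbf x/\|\mathbf x\|$.

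The algorithm uses only sorting, singular vectors, least squares and linear programs of polynomial size.

## 3 Analysis of the Proposed Decoder

Assumptions 1 and 2 hold throughout this section.

### 3.1 Properties of the Initialization

Although the data are arbitrary, the initialization and the sensing row give each sample its own jump sizes.

**Lemma 1.** *There is a deterministic $\gamma\in(0,1)$ with $\gamma\succcurlyeq1$ such that, with $\ell=10Dh/\gamma^3$, the following hold with probability at least $1-\delta/2$.*

*(a) For all $i$ and $m$, we have $|r_i|,|\alpha_i|\in[\gamma,1/\gamma]$, $\|\mathbf a\|\preccurlyeq\sqrt N$ and $\|\mathbf u_m\|\preccurlyeq\sqrt{N\log M}$.*

*(b) We have $|\sum_j\beta_j|\ge\gamma$, and $|\sum_{j\sim i}r_j\mathbf x_i^T\mathbf x_j|\ge\gamma$ for all $i$. The $DK+1$ levels $0$ and $k|\beta_i|/K$, for $k\in[K]$ and $i\in[D]$, are pairwise at least $\gamma$ apart.*

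*(c) For each $\omega\in\{\ell,\,2Lh,\,2L/\sqrt M,\,2/L\}$, at most $O_Q(M\omega)$ neurons are within $\omega$ of some hyperplane $\mathbf x_i^\perp$. At most $O_Q(M\omega^2)$ are within $\omega$ of two. In particular, none is within $2Lh$ of two.*

*(d) We have $\frac1M\sum_m\sigma_{im}=\frac12+O_Q(M^{-1/2})$. If $\mathcal M$ omits at most $M/\sqrt L$ neurons and $\boldsymbol\psi_m=(1,\sigma_{1m},\dots,\sigma_{Dm})^T$, then $\lambda_{\min}(\frac1M\sum_{m\in\mathcal M}\boldsymbol\psi_m\boldsymbol\psi_m^T)\succcurlyeq1$.*

We work on this event. By (d), least squares on such a set $\mathcal M$ is stable: perturbing every response by at most $s$ changes the coefficients by $O_Q(s)$.

### 3.2 Movement of the Weights and Sparsity of the Increments

**Lemma 2.** *In every round, local training moves each neuron by $O_Q(h)\|\mathbf r(t)\|$ and each residual by $O_Q(\tau)\|\mathbf r(t)\|$. During rounds $0$ and $1$, every pre-activation on a training input stays at distance less than $\ell$ from its initial value, and $r_i^k(t)=r_i+O_Q(\tau)$.*

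Only neurons in the slab $\mathcal T_i=\{m:|\mathbf x_i^T\mathbf u_m|\le\ell\}$ can therefore change their activation on $\mathbf x_i$ in these two rounds. The slabs are disjoint by Lemma 1(c). Equations (1) and (2) give
$$z_m(t)=\sum_i\beta_i\,\bar\sigma_{im}(t)+O_Q(\tau),\qquad t=0,1. \tag{4}$$

Call $m$ an *$i$-spike* if $\bar\sigma_{im}(1)\ne\bar\sigma_{im}(0)$. Subtracting the two instances of (4) proves the following claim.

**Claim 1.** *At most $O_Q(\tau\sqrt M)$ neurons are spikes. An $i$-spike has $d_m=k|\beta_i|/K+O_Q(\tau)$ for some $k\in[K]$. Every other neuron has $d_m=O_Q(\tau)$.*

The errors are far below $1/L$, which is far below $\gamma$. Hence step 1 groups the neurons exactly by level.

### 3.3 Neurons Near a Data Hyperplane

The next lemma shows that training itself produces enough spikes for every sample, and that the nearby neurons are spread out. For a large absolute constant $c_1$, set
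$$\rho=c_1\,\frac{N+\log(2D/\delta)}{M}.$$

**Lemma 3.** *Outside a further event of probability at most $\delta/2$, the following hold for every $i$ and every unit vector $\mathbf v\perp\mathbf x_i$.*

*(a) There are at least $K\tau\sqrt M/L$ $i$-spikes.*

*(b) At most $\tau\sqrt M/(2L)$ neurons in $\mathcal T_i$ satisfy $|\mathbf v^T\mathbf u_m|\le L^{-2}$.*

*(c) Some neuron $m$ satisfies $|\mathbf x_j^T\mathbf u_m|>2/L$ for all $j\ne i$, has $\bar\sigma_{im}(0)\in\{0,1\}$, and gives $\mathbf x_i^T\mathbf u_m$ and $(\mathbf x_i+\rho\mathbf v)^T\mathbf u_m$ strictly opposite signs.*

### 3.4 Coarse Estimates and Their Orientation

Parts (a) and (b) locate each hyperplane.

**Lemma 4.** *Step 2 returns $D$ vectors. They can be numbered so that $\|\widetilde{\mathbf x}_i-o_i\mathbf x_i\|\preccurlyeq L^2h$ for some signs $o_i$. Moreover, $|(\widetilde{\mathbf x}_i-o_i\mathbf x_i)^T\mathbf w|\preccurlyeq L^{-2}$ for all $\mathbf w\in\{\mathbf a,\mathbf u_1,\dots,\mathbf u_M\}$.*

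A hyperplane determines its normal only up to sign. The server can compute how its first step changed the prediction at each of the two candidates. Only one of them matches the observed change in the residual.

**Lemma 5.** *After step 3, every $o_i$ equals $1$ and $\widehat\beta_i(0)=\beta_i+O_Q(\tau)$.*

### 3.5 Recovery and Convergence Results

**Theorem 1.** *With probability at least $1-\delta$ over $\mathbf a$ and the initialization, and for all noise obeying (2), Algorithm 1 returns exactly $D$ vectors. After renumbering,*
$$\max_i\|\widehat{\mathbf x}_i-\mathbf x_i\|\le c_1\,\frac{N+\log(2D/\delta)}{M}.$$

*Proof.* Let $m$ be clear of all $j\ne i$. By Lemmas 2, 4 and 5, we have $\bar\sigma_{jm}(0)=\mathbf 1[\widetilde{\mathbf x}_j^T\mathbf u_m>0]$ for these $j$. By (4), the number rounded in step 4 is $\bar\sigma_{im}(0)+O_Q(\tau)$, so rounding returns $\bar\sigma_{im}(0)$ exactly.

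If this average is $0$ or $1$, it equals the initial activation. The inequalities of step 4 thus define a convex cone containing $\mathbf x_i$, and the program is feasible.

Let $\mathbf x$ be a solution. It is not a nonpositive multiple of $\mathbf x_i$, because $\widetilde{\mathbf x}_i^T\mathbf x=1$. Suppose that its angle with $\mathbf x_i$ is at least $\arctan\rho$. By convexity, the cone then contains $\mathbf x_i+\rho\mathbf v$ for some unit $\mathbf v\perp\mathbf x_i$. The neuron from Lemma 3(c) is clear of all $j\neq i$, and its inequality excludes that vector. The angle is therefore less than $\rho$. $\square$

We now decode the updates. Fix $\omega>0$ and say that $m$ *touches* $i$ if $|\widehat{\mathbf x}_i^T\mathbf u_m|\le\omega$. Put $\widehat\sigma_{im}=\mathbf 1[\widehat{\mathbf x}_i^T\mathbf u_m>0]$. In round $t$, regress $z_m(t)$ on $(\widehat\sigma_{im})_i$ over the neurons that touch nothing, and let $e_i$ be the coefficients.

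If $m$ does not touch $i$, set $\widehat\chi_{im}=e_i\widehat\sigma_{im}$. If $m$ touches only $i$, set $\widehat\chi_{im}=z_m(t)-\sum_{j\ne i}\widehat\chi_{jm}$. The estimate is
$$\widehat{\mathbf g}_m(t)=\sum_i\widehat\chi_{im}\,\frac{\widehat{\mathbf x}_i}{\mathbf a^T\widehat{\mathbf x}_i}, \tag{5}$$
or zero if $m$ touches several samples. This is the same linear map in every round.

Let $H_{ij}=\frac1M\mathbf x_i^T\mathbf x_j\sum_m\sigma_{im}\sigma_{jm}$ be the initial Gram matrix, and let $\lambda=\lambda_{\min}(\mathbf H)$.

**Theorem 2.** *Suppose also that $\tau^2M\ge N^3\log M$, and let the server use (5) with $\omega=L/\sqrt M$ from round $1$ on. On the event of Theorem 1, for all $t\ge1$,*
$$\|\Delta\widehat{\mathbf U}(t)-\Delta\mathbf U(t)\|_F\le\Big(L\nu+\frac{L^2}{\sqrt M}\Big)\|\Delta\mathbf U(t)\|_F,$$
$$\|\mathbf r(t+1)\|\le\Big(1-\frac{\eta K\lambda}{2C}\Big)\|\mathbf r(t)\|.$$
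*With $\omega=Lh$, the map (5) recovers the updates of rounds $0$ and $1$ with relative error at most $L(\nu+N^{3/2}/M)$.*

*Proof.* The width condition gives $\rho\|\mathbf u_m\|\preccurlyeq h$ and $\rho\|\mathbf a\|\preccurlyeq N^{3/2}/M\le h$. So if $m$ touches $i$, then $|\mathbf x_i^T\mathbf u_m|\le2\omega$. Otherwise $|\mathbf x_i^T\mathbf u_m|\ge\omega/2$ and $\widehat\sigma_{im}=\sigma_{im}$. By Lemma 1(c), a fraction $O_Q(\omega)$ of the neurons touch a sample, and $O_Q(L^2)$ neurons touch several.

Lemma 1(d) and Fact 3 give $\lambda\succcurlyeq1$. The same holds for the Gram matrix formed from the neurons that touch nothing. Lemma 2 and the stability of least squares give $\|\widehat{\mathbf g}_m(t)\|\preccurlyeq\|\mathbf r(t)\|$ for $t\ge1$.

Assume the contraction in rounds $1,\dots,t-1$. Through the end of round $t$, each pre-activation moves by at most
$$\ell+O_Q(h)\sum_{s=1}^t\|\mathbf r(s)\|\preccurlyeq h/\tau=M^{-1/2},$$
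which is less than $\omega/2$. Every non-touching pair therefore keeps its initial activation.

Put $\chi_{im}=\frac{\alpha_i}{K}\sum_kr_i^k(t)\sigma^k_{im}(t)$. Then $\mathbf g_m=\sum_i\chi_{im}\mathbf x_i/\alpha_i$ and $z_m=\sum_i\chi_{im}+\xi_m$. For non-touching pairs, $\chi_{im}=\alpha_i\bar r_i(t)\sigma_{im}$, so the regression model is exact apart from the noise. For every neuron touching at most one sample, it follows that $\widehat\chi_{im}=\chi_{im}+O_Q(\nu)\|\mathbf r(t)\|$, and hence
$$\|\widehat{\mathbf g}_m(t)-\mathbf g_m(t)\|\preccurlyeq(\nu+N^{3/2}/M)\|\mathbf r(t)\|. \tag{6}$$
Each of the other $O_Q(L^2)$ neurons has error $O_Q(1)\|\mathbf r(t)\|$. The neurons that touch nothing give $\sum_m\|\mathbf g_m(t)\|^2\succcurlyeq M\|\mathbf r(t)\|^2$. This proves the first inequality.

For those same neurons, (6) and Lemma 2 give $\widehat{\mathbf g}_m(t)=\sum_jr_j^0(t)\sigma_{jm}\mathbf x_j+O_Q(\tau)\|\mathbf r(t)\|$. The remaining neurons form a fraction $O_Q(\tau)$. Hence
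$$\mathbf r(t+1)=\Big(\mathbf I-\frac\tau C\mathbf H\Big)\mathbf r(t)+O_Q(\tau^2)\|\mathbf r(t)\|.$$
Since $\tau\|\mathbf H\|\le1$ and $\lambda/C\succcurlyeq1$, this closes the induction.

Finally, take $\omega=Lh$. No neuron then touches two samples, and Lemma 2 fixes the non-touching activations in rounds $0$ and $1$. Thus (6) holds for every neuron in those rounds. $\square$

The contraction is at least as strong as the uncompressed guarantee of Huang et al. (2021) at the same step size. The recovery error here is relative to the whole update, whereas the COFL-MAC hypothesis is stated neuron by neuron.

## 4 Discussions

In this section $\mathbf A$ has $n_r$ independent standard Gaussian rows.

### 4.1 Impact of Joint Decoding

The first bound covers every sparse recovery algorithm that is run neuron by neuron.

**Proposition 1.** *Apply a uniformly random orthogonal map to any dataset. If $\Delta\widehat{\mathbf u}_m$ is a function of $\mathbf A$ and $\mathbf A\Delta\mathbf u_m(0)$, then, conditionally on $\Delta\mathbf u_m(0)\ne0$,*
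$$\mathbb E\,\frac{\|\Delta\widehat{\mathbf u}_m-\Delta\mathbf u_m(0)\|^2}{\|\Delta\mathbf u_m(0)\|^2}\ge1-\frac{n_r}{N}.$$

### 4.2 Impact of the Second Round

Part of the update is common to all neurons. A single round measures that part only $n_r$ times, however wide the network is.

**Proposition 2.** *Let $K=1$, let $\nu\in(0,1)$ and let $N$ be large. Suppose that $n_r\log(4\sqrt N/\nu)\le N/128$. There are a random dataset of $N$ orthonormal inputs and noise of size at most $\nu\|\mathbf r(0)\|$ per measurement with the following property. At every width, any decoder that sees only $\mathbf A$, the initialization and round $0$ has relative Frobenius error above $1/150$ with probability at least $1/2$.*

### 4.3 Impact of Width

**Proposition 3.** *Let $D=C=K=1$, $\nu=0$, $n_r\le N/2$ and $6\le N\le M\le e^N$. Let $\mathbf x$ be uniform on the sphere and $y$ uniform on $[-1,1]$. Let the first server step be $\mathbf A^T\mathbf A\Delta\mathbf u_m(0)/n_r$. For an absolute constant $c_0>0$, every estimator based on rounds $0$ and $1$ has $\min_\pm\|\widehat{\mathbf x}\pm\mathbf x\|\ge c_0N/M$ with probability at least $1/3$.*

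In this example, an update recovered with relative error $\epsilon$ gives $\pm\mathbf x$ to within $2\epsilon$: sum $\widehat{\mathbf g}_m$ over the active neurons and normalize. The $1/M$ dependence in the last part of Theorem 2 is therefore also optimal in this range.

### 4.4 Impact on Privacy

Theorem 1 does not require the server to tamper with the model. If back-projection is used in both rounds, the broadcasts reveal $z_m(0)$ and $z_m(1)$, so any client can run Algorithm 1. For $K=1$, back-projection is rank-one low-rank adaptation with a frozen random factor, as used by Sun et al. (2024). In our regime, aggregation and this projection do not hide the inputs. The theorem does not cover noise at the levels used for differential privacy.

### 4.5 Related Works

**Compressed FL.** Amiri & Gündüz (2020) sparsify gradients before measuring them, and Rothchild et al. (2020) assume heavy coordinates. Our encoder is purely linear and our updates may be dense. The induction in Theorem 2 follows Du et al. (2019) and Huang et al. (2021).

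**Provable data reconstruction.** The closest result is by Wang et al. (2023), who decompose a tensor built from one scalar per neuron, the gradient of the output weights. They need linearly independent inputs and $D\le\tilde O(N^{1/4})$, and they obtain error $\tilde O(\sqrt{N/M})$. Their method uses one gradient and width nearly linear in $N$, whereas our width is quadratic. Liu et al. (2024) extend it to several defenses and prove lower bounds in a different observation model. Dimitrov et al. (2024) invert uncompressed gradients in time exponential in the batch size. Tansley et al. (2026) analyze a nonconvex reconstruction loss based on the full change in parameters.

**Activation boundaries.** The idea that a gradient difference across an activation boundary isolates one sample appears in Fowl et al. (2022) and Diana et al. (2025). There, a dishonest server places the boundaries and reads the sample from an uncompressed difference. Carlini et al. (2020) recover hyperplanes from points on them using chosen queries. In our setting the crossings come from training, and the differences are scalars.

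**One-bit measurements.** Step 4 is consistent halfspace learning, for which the rate $N/M$ is classical (Long, 2003). The cell counting in Proposition 3 follows Jacques et al. (2013).

## 5 Conclusions and Future Work

A common sensing matrix with one row is enough for over-parameterized FL, provided that the server decodes across neurons and across two rounds. The decoder works by recovering the training inputs, at the optimal rate in the width.

Our results are theoretical, and we have not optimized the exponent $c_*$. The step size is polynomially smaller than the largest one allowed in the COFL-MAC theorem, and all samples must take part in both rounds. Larger steps, mini-batches and deeper networks remain open.

## APPENDIX

**Roadmap:** Appendix A states three standard facts. Appendix B proves the lemmas, and Appendix C proves the lower bounds.

## A Standard Facts Used

**Fact 1** (Vershynin, 2018, Section 8.3, with McDiarmid's inequality). *Take $n$ independent samples and a class of sets of VC dimension $d$. With probability at least $1-\delta'$, all empirical frequencies are within $O(\sqrt{(d+\log(1/\delta'))/n})$ of their means. Halfspaces or slabs in $\mathbb R^N$, intersected with a fixed set, have $d=O(N)$.*

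**Fact 2** (Berry–Esseen). *Let $X_m$ be i.i.d. and centered, with variance $s^2$. Then $M^{-1/2}\sum_{m\le M}X_m$ lies in a given interval of length $w$ with probability at most $w/s+2\mathbb E|X_1|^3/(s^3\sqrt M)$.*

**Fact 3** (Schur). *Entrywise products of positive semidefinite matrices are positive semidefinite. Hence $\lambda_{\min}(\mathbf G\circ\mathbf S)\ge\lambda_{\min}(\mathbf S)$ for symmetric $\mathbf S$ whenever $\mathbf G$ is positive semidefinite with unit diagonal.*

## B Proofs of the Lemmas

**Proof of Lemma 1**

We first bound two kernels by the entrywise-power argument of Oymak & Soltanolkotabi (2020). Write $\arcsin t=\sum_{k\ge0}a_kt^{2k+1}$, where $a_k=\Theta((k+1)^{-3/2})$. For $t=\mathbf x_i^T\mathbf x_j$ and Gaussian $\mathbf u$,
$$\mathrm{Cov}(\sigma_{im},\sigma_{jm})=\frac{\arcsin t}{2\pi},\qquad \mathbb E\,\phi(\mathbf x_i^T\mathbf u)\phi(\mathbf x_j^T\mathbf u)=\frac1{2\pi}+\frac t4+\sum_{k\ge0}\frac{a_kt^{2k+2}}{2\pi(2k+2)}.$$
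Every entrywise power of $(\mathbf x_i^T\mathbf x_j)$ is positive semidefinite. Once the exponent exceeds $2\theta^{-2}\log(2D)$, its off-diagonal entries are at most $1/(2D)$ in modulus, so its least eigenvalue is at least $1/2$. Keeping one such term shows that both kernels have least eigenvalue $\succcurlyeq1$.

*Parts (a) and (b).* The upper bounds follow from Markov's inequality and Gaussian concentration of $\|\mathbf u_m\|$.

For a fixed $\mathbf v\in\mathbb R^D$ with $\|\mathbf v\|_\infty=1$, the second kernel bound and Fact 2 give $P(|\mathbf v^T\mathbf r(0)|\le w)\preccurlyeq w+M^{-1/2}$. Apply this to $r_i$, to $\sum_{j\sim i}r_j\mathbf x_i^T\mathbf x_j$ and to $\sum_jr_j\mathbf x_1^T\mathbf x_j$. With probability at least $1-\delta/10$, all of them have modulus $\succcurlyeq1$. In particular, $\|\sum_jr_j\mathbf x_j\|\succcurlyeq1$.

Now condition on the initialization. Each of $\alpha_i$, $\sum_j\beta_j$ and $k\beta_i\pm k'\beta_j$, for $i\ne j$ and $k,k'\in[K]$, is Gaussian with standard deviation $\succcurlyeq1$. For the last of these we use $\|kr_i\mathbf x_i\pm k'r_j\mathbf x_j\|\ge\theta|r_i|$. A union bound over these $O(D^2K^2)$ variables gives the remaining lower bounds.

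*Part (c).* The expected counts are at most $DM\omega$ and $D^2M\omega^2/\theta$, and Markov's inequality applies. For $\omega=2Lh$ we have $M\omega^2\le4L^{-6}$, so the second count is below one.

*Part (d).* The first kernel bound implies $\lambda_{\min}(\mathbb E\boldsymbol\psi_m\boldsymbol\psi_m^T)\succcurlyeq1$. By Chebyshev's inequality, the empirical second moment is within $O_Q(M^{-1/2})$ of this matrix. Omitting $M/\sqrt L$ terms changes it by at most $(D+1)/\sqrt L$. $\square$

**Proof of Lemma 2**

A local step moves each neuron by at most $(hD/K)\max_j|r_j^k(t)|$. It moves each output by at most $\sqrt M$ times as much. Hence $\max_j|r_j^k(t)|\le e^{\tau D}\|\mathbf r(t)\|_\infty\le2\|\mathbf r(t)\|_\infty$, and a round moves each neuron by at most $2Dh\|\mathbf r(t)\|_\infty$. This proves the first assertion.

It also gives $|z_m(0)|\le3D/\gamma^2$. The step (3) therefore changes each pre-activation by at most $3Dh/\gamma^3$ and each residual by $O_Q(\tau)$. Thus $\|\mathbf r(1)\|_\infty\le2/\gamma$, and round $1$ adds at most $4Dh/\gamma$. The total is less than $\ell$. $\square$

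**Proof of Lemma 3**

Fix $i$. Each probabilistic statement below fails with probability at most $\delta/(20D)$.

*Decoupling.* The residuals depend on the neurons that we want to count, so we first remove this dependence. Let $\widetilde r_j$ be the initial residual computed without the neurons in $\mathcal T_i$. Since $\mathbb E|\widetilde r_j-r_j|\le2\ell\sqrt M$, Markov's inequality gives $\widetilde r_j=r_j+O_Q(\tau)$ for all $j$. Chebyshev's inequality gives $M\ell/2\le|\mathcal T_i|\le M\ell$, where $M\ell\ge\tau\sqrt M\ge L^5N$.

Condition on $\mathbf a$, on $\mathcal T_i$ and on all neurons outside $\mathcal T_i$. This fixes $\widetilde{\mathbf r}$. We may assume that $|\widetilde r_j|\le2/\gamma$ and $|\sum_{j\sim i}\widetilde r_j\mathbf x_i^T\mathbf x_j|\ge\gamma/2$, since both hold on the events already specified.

The neurons in $\mathcal T_i$ are now i.i.d. Write one of them as $s\mathbf x_i+\mathbf w$, with output sign $b$. The variables $s$, $\mathbf w$ and $b$ are independent. The vector $\mathbf w$ is standard Gaussian in $\mathbf x_i^\perp$, and $s$ is symmetric with density at least $1/(4\ell)$ on $[-\ell,\ell]$.

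For $e\in\{0,1\}$, put $\bar e=2e-1$ and
$$q_e(\mathbf w)=e\widetilde r_i+\sum_{j\sim i,\,j\ne i}\widetilde r_j\,\mathbf x_i^T\mathbf x_j\,\mathbf 1[\mathbf x_j^T\mathbf w>0],$$
$$\zeta_e(\mathbf w)=e\alpha_i\widetilde r_i+\sum_{j\ne i}\alpha_j\widetilde r_j\,\mathbf 1[\mathbf x_j^T\mathbf w>0].$$
We count neurons under this conditional law. The event of Lemma 1 is used only to describe their dynamics.

On that event, the neuron's activation on $\mathbf x_j$, for $j\ne i$, equals $\mathbf 1[\mathbf x_j^T\mathbf w>0]$ in both rounds. While its activation on $\mathbf x_i$ is $e$, a local step at the client holding $\mathbf x_i$ changes the pre-activation by
$$\frac hK\big(b\,q_e(\mathbf w)+O_Q(\tau)\big). \tag{B1}$$

*Part (a).* Given $\mathbf w$, choose $e$ to maximize $|\zeta_e|$, so that $|\zeta_e|\ge|\alpha_i\widetilde r_i|/2$. Consider the neurons that satisfy
$$\bar e\,b\,\alpha_i\zeta_e\le0,\qquad \mu+\ell_0\le\bar e s\le\mu+2\ell_0,$$
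where
$$\mu=\max_{0\le k<K}\Big(-\frac{kh}{K}\,\bar e\,b\,q_e\Big),\qquad \ell_0=\frac{h\gamma^2}{9C}.$$
The interval lies in $[0,\ell]$, so this event has probability at least $\ell_0/(8\ell)\succcurlyeq1$. By Chebyshev's inequality, the number of such neurons is $\succcurlyeq M\ell$, and hence at least $K\tau\sqrt M/L$.

Each of them is a spike. In round $0$, induction with (B1) keeps $\bar e$ times the pre-activation above $\ell_0-O_Q(h\tau)>0$ for all $k<K$. Hence $\bar\sigma_{im}(0)=e$, and $z_m(0)=\zeta_e+O_Q(\tau)$ has the sign of $\zeta_e$ and modulus at least $\gamma/3$.

The step (3) adds $hb\alpha_iz_m(0)/C$ to $s$. This lowers $\bar es$ by at least $3\ell_0$, to at most $\mu-\ell_0$. Suppose that the activation were $e$ throughout round $1$. At the index $k$ attaining $\mu$, (B1) would put $\bar e$ times the pre-activation below $-\ell_0+O_Q(h\tau)<0$, a contradiction. So $\bar\sigma_{im}(1)\ne e$.

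*Part (b).* Each slab $|\mathbf v^T\mathbf w|\le L^{-2}$ has probability at most $L^{-2}$. The uniform deviation in Fact 1 is $O_Q(L^{-5/2})$. Every count is therefore at most $2L^{-2}M\ell\le\tau\sqrt M/(2L)$.

*Part (c).* Note that $\rho\le\ell$. By Chernoff's bound, at least $M\rho/32$ neurons have $|s|<\rho/2$. For such a neuron, let $e=\mathbf 1[s>0]$ and $\mathbf w'=\bar e\mathbf w$. Consider the event
$$\mathbf v^T\mathbf w'\le-\tfrac12,\qquad |\mathbf x_j^T\mathbf w'|>3/L\ \text{ for all }j\ne i,\qquad \bar e\,b\,q_e(\mathbf w)\ge\gamma/4.$$
The first two conditions hold together with probability at least $0.3-3D/(\theta L)\ge1/4$. Given $\mathbf w'$, the pair $(e,b)$ is uniform, and
$$q_1(\mathbf w')+q_0(-\mathbf w')=\sum_{j\sim i}\widetilde r_j\,\mathbf x_i^T\mathbf x_j.$$
One term on the left has modulus at least $\gamma/4$. Thus one of the four pairs $(e,b)$ satisfies the third condition, and the event has probability at least $1/16$.

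As $\mathbf v$ varies, these events are halfspaces in $\mathbf w'$ intersected with a fixed set. For large $c_1$, Fact 1 shows that each contains a neuron. By (B1), local training in round $0$ moves that neuron away from $\mathbf x_i^\perp$, so $\bar\sigma_{im}(0)=e$. Finally, $|\mathbf x_j^T\mathbf u_m|>3/L-\ell>2/L$ and $\bar e(\mathbf x_i+\rho\mathbf v)^T\mathbf u_m\le|s|-\rho/2<0$. $\square$

**Proof of Lemma 4**

Each retained group consists of $i$-spikes for a single $i$. The $i$-spikes occupy at most $K$ levels, so Lemma 3(a) gives a retained group for every $i$.

Take such a group $\mathcal G$, of size $n$, and write $\|\mathbf x\|_{\mathcal G}^2=\sum_{m\in\mathcal G}(\mathbf x^T\mathbf u_m)^2$. Write its minimizer as $\widetilde{\mathbf x}=\mathbf x_i\cos\varphi+\mathbf v\sin\varphi$, with unit $\mathbf v\perp\mathbf x_i$. Then $\|\widetilde{\mathbf x}\|_{\mathcal G}\le\|\mathbf x_i\|_{\mathcal G}\le\ell\sqrt n$. Lemma 3(b) gives $\|\mathbf v\|_{\mathcal G}\ge L^{-2}\sqrt{n/2}$. The triangle inequality now yields $|\sin\varphi|\le3L^2\ell$.

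Since $\|\mathbf x_i\pm\mathbf x_j\|\ge\theta$ for $i\neq j$, exactly one estimate per sample survives. The last assertion follows from Lemma 1(a) and $L^2h\sqrt{N\log M}\le L^2\tau\le L^{-2}$. $\square$

**Proof of Lemma 5**

By Lemmas 1(c) and 4, all but $O_Q(M/L)$ neurons are clear of every sample. These neurons have constant activations, so they satisfy $z_m(t)=\sum_i\alpha_i\bar r_i(t)\sigma_{im}+\xi_m(t)$. The $i$-th regressor is $\sigma_{im}$ if $o_i=1$, and $1-\sigma_{im}$ otherwise. Stability of least squares gives $\widehat\beta_i(t)=o_i\alpha_i\bar r_i(t)+O_Q(\nu)$. Consequently,
$$p_i=\bar r_i(0)-\bar r_i(1)+O_Q(\tau/L). \tag{B2}$$

The $O_Q(M\ell)$ neurons in the slabs contribute $O_Q(\sqrt M\ell^2)=O_Q(\tau^2)$ to any change of output. The other neurons act linearly. Hence $r_i^0(0)-r_i^0(1)=F(\mathbf x_i)+O_Q(\tau^2)$, and for $t=0,1$,
$$r_i^k(t)-r_i^0(t)=-\frac{k\tau}{K}\sum_{j\sim i}H_{ij}r_j+O_Q(\tau^2).$$
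The main term is the same in both rounds, so it cancels in (B2). This gives $p_i=F(\mathbf x_i)+O_Q(\tau/L)$.

Lemma 4 also gives $F(\pm\widetilde{\mathbf x}_i)=F(\pm o_i\mathbf x_i)+O_Q(\tau/L)$. By (4) and Lemma 1(c,d),
$$F(\mathbf x_i)-F(-\mathbf x_i)=\frac{\tau\alpha_i}{CM}\sum_mz_m(0)=\frac{\tau\alpha_i}{2C}\Big(\sum_j\beta_j+O_Q(\tau)\Big).$$
This has modulus $\succcurlyeq\tau$ by Lemma 1(a,b). Step 3 therefore selects the correct sign, after which $\widehat\beta_i(0)=\beta_i+O_Q(\tau)$. $\square$

## C Proofs of the Lower Bounds

**Proof of Proposition 1**

Training commutes with orthogonal maps and the initialization is isotropic. The law of $\boldsymbol\Delta=\Delta\mathbf u_m(0)$ is therefore orthogonally invariant. Let $\mathbf P$ project onto $\ker\mathbf A$. The vectors $\boldsymbol\Delta$ and $(\mathbf I-2\mathbf P)\boldsymbol\Delta$ have the same law, norm and measurements. The average squared distance from any estimate to these two vectors is at least $\|\mathbf P\boldsymbol\Delta\|^2$. Finally, $\|\mathbf P\boldsymbol\Delta\|^2/\|\boldsymbol\Delta\|^2$ has mean $\dim(\ker\mathbf A)/N\ge1-n_r/N$. $\square$

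**Proof of Proposition 2**

Take $\mathbf x_i=o_i\mathbf e_i$, where $\mathbf e_i$ is the $i$-th coordinate vector and the signs $o_i$ are independent and uniform. Take independent labels uniform on $[-1,1]$. Write $\mathbf r=\mathbf r(0)$ and $\boldsymbol\mu=(o_ir_i)_i$. Then
$$\mathbf g_m(0)=\tfrac12\boldsymbol\mu+\tfrac12\big(r_i\operatorname{sgn}u_{mi}\big)_i,\qquad\|\mathbf g_m(0)\|\le\|\mathbf r\|.$$

Let $I$ be the set of $i$ such that $|r_i|\ge1/4$ and $|r_i+f(\mathbf U(0),\pm\mathbf e_i)|\le1$ for both signs. The difference $f(\mathbf U(0),\mathbf e_i)-f(\mathbf U(0),-\mathbf e_i)$ is standard Gaussian. When its modulus is at most $1$, we have $i\in I$ with conditional probability at least $1/4$. Given the $b_m$, the events $i\in I$ are thus independent, each with probability at least $1/6$.

Also, $\mathbb E\|\mathbf r\|^2=5N/6$. With probability at least $0.9-e^{-\Omega(N)}$, we therefore have $|I|\ge N/8$, $\|\mathbf r\|^2\le9N$, and all rows of $\mathbf A$ of norm at most $2\sqrt N$.

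Condition on such a choice of $\mathbf A$, the initialization and $\mathbf r$. The signs $(o_i)_{i\in I}$ remain independent and uniform. Let the noise round $\frac12\mathbf A\boldsymbol\mu$ to a grid of mesh $\nu\|\mathbf r\|$. At most $(4\sqrt N/\nu)^{n_r}\le e^{N/128}$ observations are then possible.

For each observation, averaging the decoder's output over $m$ and removing the known term defines an estimate $\widehat{\boldsymbol\mu}$. Relative error $\epsilon\le1/150$ implies $\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|\le2\epsilon\|\mathbf r\|$. This leaves at most $576\epsilon^2N\le|I|/4$ wrong signs in $I$. By Hoeffding's inequality, a fixed $\widehat{\boldsymbol\mu}$ achieves that with probability at most $e^{-N/64}$. A union bound shows that the decoder succeeds with probability at most $0.1+e^{-\Omega(N)}$. $\square$

**Proof of Proposition 3**

Let $d=N-n_r\ge N/2$, and let $r$ be the initial residual. Call the estimator successful if its error up to sign is below $c_0N/M$. We have $P(|r|>5)\le1/32$. With probability at least $1/2$, the projection of $\mathbf x$ onto $\ker\mathbf A$ has norm at least $1/\sqrt2$.

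Given $\mathbf A$ and the initialization, the pair $(\mathbf x,r)$ has density at most $1/2$ with respect to the product of the uniform and Lebesgue measures. Fix $r$, and fix a value of $\mathbf A\mathbf x$ for which the projection is that large. It suffices to bound the success probability by $1/50$ when $\mathbf x$ is uniform on the remaining $(d-1)$-sphere. The overall success probability is then at most $1/2+1/32+5/50<2/3$.

The first server step adds the fixed number $hb_mr\|\mathbf A\mathbf x\|^2/n_r$ to each positive pre-activation. All activations in both rounds are therefore determined by $2M$ fixed affine hyperplanes in dimension $d$. These have at most $(2eM/d)^d$ cells. On each cell, the residual in round $1$ is affine in $\mathbf x$. There the observations, and hence the estimate, depend on a single linear coordinate $s$ of $\mathbf x$.

Rescale the sphere to radius one, so that the required accuracy is at most $\varrho=\sqrt2c_0N/M$. Given $s$, the input is uniform on a $(d-2)$-sphere of radius $\sqrt{1-s^2}$. Surface area is monotone for convex bodies, so two balls of radius $\varrho$ cover at most a fraction $2(\varrho/\sqrt{1-s^2})^{d-2}$ of that sphere. The density of $s$ is at most $\sqrt d\,(1-s^2)^{(d-3)/2}$. Integrating over $s$ and summing over the cells bounds the success probability by
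$$\Big(\frac{2eM}{d}\Big)^d\,2\pi\sqrt d\,\varrho^{d-2}\le2\pi\sqrt d\,\Big(\frac{2eM}{d}\Big)^2(16c_0)^{d-2}.$$
Since $d\ge3$ and $M\le e^{2d}$, this is at most $1/50$ for a small absolute constant $c_0$. $\square$
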